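\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\textnormal{Gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mref}{\bs{\mu}_{\textnormal{ref}}}

\title{A Short and Corrected Analysis of Corruption-robust Offline\\
Multi-agent Reinforcement Learning From Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a Nash equilibrium of a linear Markov game
from $m$ offline trajectory comparisons, an $\epsilon$-fraction of which an
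attacker has rewritten. The main theorem of Nika, Mandal, Kamalaruban, Singla and
Radanovi\'c (2026) asserts a Nash gap of $\widetilde O(\sqrt\epsilon+1/\sqrt m)$
under unilateral coverage. First, we give a short, self-contained proof of an
$\widetilde O(\sqrt\epsilon+\sqrt{(1+K)/m})$ bound, where $K$ is either the
number of states or the log-size of a policy class containing the covered
equilibrium. The learner uses only the square loss, and the proof consists of one
concentration lemma and one telescoping sum. It also improves the coefficient of
$\sqrt\epsilon$. Next, we show that $K$ cannot be removed: with two agents, two
steps, five features and no corruption, every learner suffers a gap of
$\Omega(\min\{1,\sqrt{K/m}\})$. The original theorem is therefore false as
stated. We recover its bound whenever $K\le\textnormal{poly}(d)+\epsilon m$,
where $d$ is the feature dimension.
\end{abstract}

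\section{INTRODUCTION}

In multi-agent reinforcement learning from human feedback (MARLHF), a learner
sees which of two trajectories each agent prefers, and must find a joint policy
from which no agent wishes to deviate \cite{zhang2024}. When the comparisons are
collected offline, they may cover only part of the game, and some of them may have
been tampered with.

Nika et al.\ \cite{nika} were the first to study both difficulties together.
Their main result, Theorem 4.1 of \cite{nika}, concerns linear Markov games with
$n$ agents, horizon $H$ and dimension $d$. It assumes that the clean data cover one
Nash equilibrium (NE) and its unilateral deviations, with coefficients $C_R$ and
$C_P$, and asserts a Nash gap of
\begin{equation}\label{eq:source}
\widetilde O\left(\Big(\frac1{\sqrt{C_R}}+\frac1{\sqrt{C_P}}+\frac1{\sqrt{T_1}}\Big)
\Big(H^{5/2}nd^{3/4}\sqrt\epsilon+H^2n\sqrt{\textnormal{poly}(d)/m}\Big)\right).
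\end{equation}
The argument combines trimmed maximum likelihood, robust regression, robust mean
estimation, elliptical bonuses, and $T_1$ steps of projected gradient ascent with
biased gradients. We ask how much of this machinery is needed.

\paragraph{Challenges.} A general-sum game can have many equilibria, and the
learner has to find one that the data can certify. Its value estimates must
therefore hold for many policies at once. Lemma B.2 of \cite{nika} asserts such
estimates for all policies, but derives them from a guarantee for a single
regression problem. This step cannot be repaired: we show that no algorithm
attains \eqref{eq:source} on all linear Markov games. Hence we do not prove that
theorem verbatim. We prove it for a simpler learner and with one additional
sampling term, which we show to be necessary.

\paragraph{Our approach.} Every candidate game makes predictions about the data,
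namely the probability of each label and the mean of each $[0,1]$-valued function
of the next state. Their square losses lie in $[0,1]$, so the attacker can move an
average loss by at most $\epsilon$. We keep the games whose losses are nearly
minimal, and return the policy with the smallest worst-case gap over these games.
No robust estimator, bonus, gradient step or sample splitting is involved. The
ingredients are known, and Section~\ref{sec:related} credits them. Our
contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item We prove the corrected theorem from first principles
(Theorem~\ref{thm:upper}). It gives \eqref{eq:source} whenever
$K\le\textnormal{poly}(d)+\epsilon m$, with $H^2\sqrt d$ in place of
$H^{5/2}d^{3/4}$.
\item We prove a lower bound that matches the additional term in $K$ and $m$
(Theorem~\ref{thm:lower}). The upper bound does not rely on it.
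\end{itemize}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lc}
\toprule
& \textbf{Nash gap under unilateral coverage}\\
\midrule
Upper bound &
$\widetilde O\Big(\frac{n\iota}{\sqrt{C_R}}\sqrt{\epsilon+\frac{Hd}{m}}
+\frac{nH^2\sqrt d}{\sqrt{C_P}}\sqrt{\epsilon+\frac{d+K}{m}}\Big)$\\
Lower bound ($n=H=2$, $d=5$, $\epsilon=0$) &
$\Omega\big(\min\{1,\sqrt{K/m}\}\big)$\\
\bottomrule
\end{tabular}
\caption{Our bounds. The notation $\widetilde O$ suppresses logarithmic factors,
and $K$ is $|S|$ or $\log|\Pi|$. The factor $\iota$ is the Lipschitz constant of
the inverse link function, which \cite{nika} treats as a constant.}
\label{tab}
\end{table}

\section{PRELIMINARIES}

We work in the model of \cite{nika}.

\subsection{Markov Games}

A game $G$ has $n$ agents, a finite or countable state space $S$, a finite joint
action space $A=A_1\times\dots\times A_n$, an initial state $s_0$, transition
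kernels $P_h$ and mean rewards $R_{i,h}$, for $h=0,\dots,H-1$. We write
$(P_hv)(s,\bs a)=\sum_{s'}P_h(s'|s,\bs a)v(s')$.

\paragraph{Policies and Nash equilibria.} Let $\Pi^{\textnormal{PP}}$ be the set
of Markov product policies, and let $J^G_i(\bs\pi)$ be the expected total reward of
agent $i$ under $\bs\pi$ in $G$. The Nash gap is
\[
\Gap_G(\bs\pi)=\sum_{i=1}^n\Big(\max_{\pi_i'}J^G_i(\pi_i',\bs\pi_{-i})-J^G_i(\bs\pi)\Big),
\]
and it vanishes at an NE. Stars mark the true game $G^*$ and its parameters. We
abbreviate $\Gap=\Gap_{G^*}$, and $\E_{\bs\pi}$ always refers to running $\bs\pi$
in $G^*$.

\paragraph{Linear Markov games.} The learner knows a feature map
$\phi:S\times A\to\mathbb R^d$ with $\norm{\phi}_2\le1$. Let $\mathcal G$ be the
set of games with $P_h(s'|s,\bs a)=\phi(s,\bs a)^\top\xi_h(s')$ and
$R_{i,h}=\phi^\top\theta_{i,h}$, where all $\xi_h(s')$ and $\theta_{i,h}$ have norm
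at most $\sqrt d$. We assume $G^*\in\mathcal G$. A function on $S\times A$ is
\emph{linear} if it equals $\phi^\top w$ for some $w$. In every game of
$\mathcal G$, the function $P_hv$ is linear for each bounded $v$, and returns are
at most $B:=H\sqrt d$ in absolute value.

\subsection{Preference Data}

The clean data are $m$ i.i.d.\ triples $(\tau,\tau',o)$. The trajectories $\tau$
and $\tau'$ are drawn independently from behavior policies $\bs\mu$ and $\mref$.
The labels $o\in\{\pm1\}^n$ follow the Bradley--Terry model
\[
\mathbb P(o_i=1\mid\tau,\tau')=\sigma\big((\phi(\tau)-\phi(\tau'))^\top\theta^*_i\big),
\qquad \sigma(x)=1/(1+e^{-x}).
\]
Here $\phi(\tau),\theta_i\in\mathbb R^{Hd}$ stack the $H$ per-step
vectors.\footnote{In \cite{nika}, $\phi(\tau)$ is written as a sum but is paired
with the stacked $\theta_i$. We stack both, as in \cite{mandal}. If rewards do not
depend on $h$ and $\phi(\tau)$ is the sum, both of our proofs apply with
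$\mathcal G$ restricted to such games.} We put
$\iota=\max_{|x|\le2B}1/\sigma'(x)$.

\subsection{Corruption Model}

After seeing the clean data, an attacker replaces at most $\epsilon m$ triples by
arbitrary ones. The learner receives the resulting dataset $D$ and knows
$\epsilon$.

\subsection{Data Coverage}

For joint policies $\bs\rho$ and $\bs\rho'$, let
\[
\Sigma_{\bs\rho}(h)=\E_{\bs\rho}\big[\phi(s_h,\bs a_h)\phi(s_h,\bs a_h)^\top\big],\qquad
\Sigma^-_{\bs\rho,\bs\rho'}=\E_{\tau\sim\bs\rho,\,\tau'\sim\bs\rho'}
\big[(\phi(\tau)-\phi(\tau'))(\phi(\tau)-\phi(\tau'))^\top\big].
\]

\section{ROBUST NE LEARNING WITH THE SQUARE LOSS}

Our coverage condition is Assumption 2 of \cite{nika}. The upper bound uses only
the case $(\bs\rho,\bs\rho')=(\bs\mu,\mref)$.

\begin{assumption}[Unilateral Coverage]\label{asm}
The game $G^*$ has an NE $\bs\pi^*\in\Pi^{\textnormal{PP}}$, and there are
$C_R,C_P>0$, such that every unilateral deviation $\bs\nu=(\pi_i,\bs\pi^*_{-i})$
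satisfies
\[
\Sigma^-_{\bs\rho,\bs\rho'}\succeq C_R\,\Sigma^-_{\bs\nu,\bs\rho'}
\ \text{ for }\bs\rho,\bs\rho'\in\{\bs\mu,\mref\},
\qquad
\Sigma_{\bs\mu}(h)\succeq C_P\,\Sigma_{\bs\nu}(h)\ \text{ for all }h.
\]
\end{assumption}

\subsection{Algorithm}

The learner checks transitions against a finite set $\mathcal V$ of \emph{tests}
$v:S\to[0,1]$. We allow two settings.
\begin{enumerate}
\item[(a)] \emph{$S$ is finite.} Put $K=|S|$ and $\mathcal V=\{0,1\}^S$.
\item[(b)] \emph{$S$ may be infinite, and $\bs\pi^*$ lies in a known finite class
$\Pi\subset\Pi^{\textnormal{PP}}$.} Put $K=\log|\Pi|$. Let $\mathcal N$ be a
smallest $1/m$-net, in supremum norm, of the $[0,1]$-valued linear functions. For
all $f\in\mathcal N$, $\bs\pi\in\Pi$, $h$ and $i$, include in $\mathcal V$ the
functions
\[
s\mapsto\E_{\bs a\sim\bs\pi_h(\cdot|s)}f(s,\bs a)
\qquad\text{and}\qquad
s\mapsto\max_{a_i}\E_{\bs a_{-i}\sim\bs\pi_{-i,h}(\cdot|s)}f(s,\bs a).
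\]
\end{enumerate}
A \emph{task} $t$ extracts a covariate $x$ and a response $y\in[0,1]$ from each
triple, and each game $G\in\mathcal G$ supplies a prediction $f^G_t(x)\in[0,1]$.
There is one task per agent, and one per pair $(h,v)$ with $h\le H-2$ and
$v\in\mathcal V$:
\begin{center}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\toprule
task $t$ & $x$ & $y$ & $f^G_t(x)$ & slack $\beta_t$\\
\midrule
$i$ & $(\tau,\tau')$ & $(1+o_i)/2$ &
$\sigma\big((\phi(\tau)-\phi(\tau'))^\top\theta_i\big)$ & $\beta_R$\\
$(h,v)$ & $(s_h,\bs a_h)$ of $\tau$ & $v(s_{h+1})$ & $(P_hv)(s_h,\bs a_h)$ & $\beta_P$\\
\bottomrule
\end{tabular}
\end{center}
On clean data, $f^{G^*}_t(x)=\E[y|x]$ for every task. The slacks are
\[
\beta_R=2\epsilon+\frac{11}m\Big(Hd\log(3Bm)+\log\frac{2n}\delta\Big),\qquad
\beta_P=2\epsilon+\frac{11}m\Big(d\log(3m)+\log\frac{2H|\mathcal V|}\delta\Big).
\]
Algorithm~\ref{alg} is the whole procedure.\footnote{If $\mathcal C$ is empty,
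return any policy. Otherwise the minimum is attained, because a supremum of
continuous functions is lower semicontinuous and $\Pi^{\textnormal{PP}}$ is compact
in the product topology.}

\begin{algorithm}[ht]
\caption{Worst-case Gap Minimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$; tests $\mathcal V$; slacks $\beta_R,\beta_P$.
\STATE For each task $t$ and $G\in\mathcal G$, let $L_t(G)$ be the average of
$(f^G_t(x)-y)^2$ over $D$.
\STATE Let $\mathcal C=\{G\in\mathcal G:\ L_t(G)\le\inf_{G'\in\mathcal G}L_t(G')+\beta_t
\text{ for every task }t\}$.
\RETURN $\widehat{\bs\pi}\in\arg\min_{\bs\pi\in\Pi^{\textnormal{PP}}}
\sup_{G\in\mathcal C}\Gap_G(\bs\pi)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\epsilon\in[0,1/2)$ and $\delta\in(0,1)$, and let Assumption~\ref{asm} hold.
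In either setting (a) or (b), with probability at least $1-\delta$,
Algorithm~\ref{alg} returns a policy with
\begin{align*}
\Gap(\widehat{\bs\pi})
&\le4n\iota\sqrt{\frac{\beta_R}{C_R}}+12nH^2\sqrt{\frac{d\beta_P}{C_P}}\\
&=\widetilde O\left(\frac{n\iota}{\sqrt{C_R}}\sqrt{\epsilon+\frac{Hd}m}
+\frac{nH^2\sqrt d}{\sqrt{C_P}}\sqrt{\epsilon+\frac{d+K}m}\right).
\end{align*}
\end{theorem}

\begin{remark}
The factor $\iota$ is exponential in $B$. The same factor appears in the proof in
\cite{nika} (Lemmas B.6 and D.3) and is absorbed into the $\widetilde O$ of
\eqref{eq:source}. Under that convention, Theorem~\ref{thm:upper} gives
\eqref{eq:source} for every $T_1$ as soon as $K\le\textnormal{poly}(d)+\epsilon m$.
The corruption term does not depend on $K$, and it is smaller than that of
\eqref{eq:source} by a factor of at least $H^{1/2}d^{1/4}$. Like the NE algorithm
of \cite{nika}, Algorithm~\ref{alg} is not computationally efficient.
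\end{remark}

\section{A LOWER BOUND UNDER UNILATERAL COVERAGE}

We now show that the dependence on $K$ belongs to the problem. In our example, one
agent keeps another from defecting by paying her at the states that signal
compliance. The data cover this equilibrium, but the features do not reveal which
states those are. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all integers $k,m\ge1$ there is a family of linear Markov games with $n=H=2$,
$d=5$ and $|S|=2k+1$, sharing a feature map and behavior policies, with the
following properties. Each game satisfies Assumption~\ref{asm} with $C_R=C_P=1/4$,
for an NE in a common class of size $2^k$. For every, possibly randomized, learner
that maps $m$ clean samples to a Markov joint policy $\widehat{\bs\pi}$, some game
in the family has
\[
\mathbb P\Big(\Gap(\widehat{\bs\pi})\ge\tfrac1{16}\min\big\{1,\sqrt{k/m}\big\}\Big)\ge\tfrac1{16}.
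\]
\end{theorem}

\begin{remark}
Take $k=m$, $\epsilon=0$ and $\delta=1/20$. Then \eqref{eq:source} tends to zero as
$m\to\infty$, while the gap is at least $1/16$ with probability at least $1/16$.
So Theorem 4.1 of \cite{nika} fails for every choice of its subroutines. Since an
attacker may stay idle, the lower bound holds for all $\epsilon$. On this family, a
nontrivial bound of the form \eqref{eq:source} therefore requires
$K=\widetilde O(1+\epsilon m)$, which is the range in which
Theorem~\ref{thm:upper} provides it.
\end{remark}

\section{RELATED WORK}\label{sec:related}

\paragraph{Reinforcement Learning from Human Feedback.} The closest work is
\cite{nika}, from which we take the problem, the coverage assumption and the target
rate. It builds on MARLHF with clean data \cite{zhang2024} and on robust
single-agent RLHF \cite{mandal}. Our proof is closest to the single-agent,
clean-data analyses of Uehara and Sun \cite{uehara} and Zhan et al.\ \cite{zhan}.
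Both plan against a confidence set of models and then apply the simulation lemma
\cite{kearns}. Centering reward errors at a reference policy also comes from
\cite{zhan}. Checking a model through functions of the next state goes back to
\cite{sun,ayoub}.

\paragraph{Corruption-robust Offline Reinforcement Learning.} The $\sqrt\epsilon$
rates in \cite{zhang2022,mandal,nika} rest on estimators from robust statistics.
The observation that the square loss tolerates corrupted preference labels because
it is bounded has been used in single-agent alignment \cite{zhou,improved}. We
apply it to labels and transitions alike. Apart from its corruption step,
Lemma~\ref{lem} is the standard fast-rate bound for least squares.

\paragraph{Offline Markov Games.} Unilateral coverage is due to
\cite{cui2022a,zhong}, whose lower bounds hide payoffs at uncovered joint actions.
Theorem~\ref{thm:lower} combines that device with a moral-hazard contract
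\cite{holmstrom} and Assouad's method \cite{tsybakov}. Minimizing an upper estimate
of the gap is due to Cui and Du \cite{cui2022b}, and Zhang, Bai and Jiang
\cite{zhang2023} extended it to general function classes. Their general-sum bounds
depend on $|S|$ and on the size of a policy class, respectively, as in our settings
(a) and (b). We know of no earlier proof that linear structure fails to remove this
dependence.

\section{DISCUSSION}

Under unilateral coverage, the $\sqrt\epsilon$ rate for offline MARLHF follows from
the boundedness of the square loss. The cost that linear features do not remove is
that of identifying an equilibrium which the data can certify. We have not
revisited the uniform-coverage or computational results of \cite{nika}. Our lower
bound uses the Markov property of the output, and it would be interesting to know
whether history-dependent policies can avoid the dependence on $K$.

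\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Nets are taken in the supremum norm and lie inside the set they cover. We write
$\norm f^2=\E f(x)^2$, where $x$ has the clean law of the covariate. We need one
lemma.

\begin{lemma}\label{lem}
Consider $m$ i.i.d.\ pairs $(x,y)$ with $y\in[0,1]$, and let $f^*(x)=\E[y|x]$. Let
$\mathcal F$ be a class of $[0,1]$-valued functions with a $1/m$-net of size at
most $N$, where $N\ge3$, and let $\delta'\in(0,1)$. With probability at least
$1-\delta'$, for every $f\in\mathcal F$ and every replacement of at most
$\epsilon m$ pairs (with responses in $[0,1]$), the average square loss $L$ on the
modified sample satisfies
\[
L(f)-L(f^*)\ \ge\ \tfrac12\norm{f-f^*}^2-2\epsilon-\frac{11\log(N/\delta')}m .
\]
\end{lemma}

\begin{proof}
Let $a_f=\norm{f-f^*}^2$ and
\[
Z_f=(f(x)-y)^2-(f^*(x)-y)^2=(f(x)-f^*(x))\,(f(x)+f^*(x)-2y).
\]
Then $|Z_f|\le1$, $\E Z_f=a_f$ and $\E Z_f^2\le4a_f$. Since $e^{-r}\le1-r+r^2$ for
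$|r|\le1$, we have $\E e^{-Z_f/8}\le1-a_f/16\le e^{-a_f/16}$. By Markov's
inequality and a union bound, with probability at least $1-\delta'$ the clean
sample average of $Z_f$ is at least $a_f/2-8\log(N/\delta')/m$ for every $f$ in the
net. Passing from any $f\in\mathcal F$ to its nearest net point changes $Z_f$ by at
most $2/m$ and $a_f/2$ by at most $1/m$. Replacing $\epsilon m$ pairs changes the
average of $Z_f$ by at most $2\epsilon$. Finally, $3/m\le3\log(N/\delta')/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the confidence set.} By the usual volume argument, a subset of a
radius-$R$ ball in a normed space of dimension $p$ has an $\eta$-net of size at most
$(1+2R/\eta)^p$. Hence any class of $[0,1]$-valued linear functions has a $1/m$-net
of size at most $(3m)^d$. This applies to the predictions of each task $(h,v)$. It
also gives $|\mathcal V|\le(n+1)H|\Pi|(3m)^d$ in setting (b), so
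$\log|\mathcal V|=\widetilde O(d+K)$ in both settings. In task $i$, the arguments
of $\sigma$ are bounded by $2B$ and lie in a space of dimension at most $Hd$. As
$\sigma$ is $1/4$-Lipschitz, the predictions have a $1/m$-net of size at most
$(3Bm)^{Hd}$.

Apply Lemma~\ref{lem} with $\delta'=\delta/(2n)$ to each task $i$, and with
$\delta'=\delta/(2H|\mathcal V|)$ to each task $(h,v)$. With probability at least
$1-\delta$,
\[
L_t(G)-L_t(G^*)\ge\tfrac12\norm{f^G_t-f^{G^*}_t}^2-\beta_t
\qquad\text{for all $t$ and all }G\in\mathcal G.
\]
We work on this event. The right side is at least $-\beta_t$, so
$G^*\in\mathcal C$. For $G\in\mathcal C$ the left side is at most $\beta_t$, so
\begin{equation}\label{eq:close}
\norm{f^G_t-f^{G^*}_t}\le2\sqrt{\beta_t}
\qquad\text{for all $t$ and all }G\in\mathcal C.
\end{equation}
Since $G^*\in\mathcal C$, the choice of $\widehat{\bs\pi}$ gives
\begin{equation}\label{eq:reduce}
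\Gap(\widehat{\bs\pi})\le\sup_{G\in\mathcal C}\Gap_G(\widehat{\bs\pi})
\le\sup_{G\in\mathcal C}\Gap_G(\bs\pi^*).
\end{equation}

\emph{Step 2: telescoping.} Fix $G\in\mathcal C$ and an agent $i$. Let
$\pi_i^\dagger$ be a best response to $\bs\pi^*_{-i}$ in $G$, obtained by backward
induction, and put $\bs\pi^\dagger=(\pi_i^\dagger,\bs\pi^*_{-i})$. Take
$\bs\nu\in\{\bs\pi^*,\bs\pi^\dagger\}$. Let $V_h$ be the value function of agent
$i$ under $\bs\nu$ in $G$, with $V_H=0$, and let $\Delta_h=(P_h-P_h^*)V_{h+1}$.
Averaging the Bellman equation of $G$ along trajectories of $G^*$ yields
\[
\E_{\bs\nu}V_h(s_h)=\E_{\bs\nu}\big[R_{i,h}(s_h,\bs a_h)+\Delta_h(s_h,\bs a_h)
+V_{h+1}(s_{h+1})\big].
\]
Sum over $h$ and subtract $J_i^{G^*}(\bs\nu)=\E_{\bs\nu}\phi(\tau)^\top\theta_i^*$.
Also subtract $c:=\E_{\tau'\sim\mref}\phi(\tau')^\top(\theta_i-\theta_i^*)$, which
does not depend on $\bs\nu$. This gives
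\begin{equation}\label{eq:sim}
J^G_i(\bs\nu)-J^{G^*}_i(\bs\nu)-c
=\E_{\tau\sim\bs\nu,\,\tau'\sim\mref}(\phi(\tau)-\phi(\tau'))^\top(\theta_i-\theta_i^*)
+\sum_{h=0}^{H-2}\E_{\bs\nu}\Delta_h(s_h,\bs a_h).
\end{equation}

\emph{Step 3: change of measure.} By Jensen's inequality and
Assumption~\ref{asm}, the first term on the right of \eqref{eq:sim} is in absolute
value at most
\[
\frac{\norm{(\phi(\tau)-\phi(\tau'))^\top(\theta_i-\theta_i^*)}}{\sqrt{C_R}}
\le\frac{\iota\,\norm{f_i^G-f_i^{G^*}}}{\sqrt{C_R}}
\le2\iota\sqrt{\frac{\beta_R}{C_R}}.
\]
Here we used the mean value theorem for $\sigma$ on $[-2B,2B]$, and then
\eqref{eq:close}.

For the other terms, put $\bar v=(V_{h+1}+B)/(2B)$. This function lies within $1/m$
of the convex hull of $\mathcal V$. In setting (a), that hull is all of $[0,1]^S$.
In setting (b), $\bar v$ arises by one of the two operations defining $\mathcal V$,
with $\bs\pi=\bs\pi^*$, from the $[0,1]$-valued linear function
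$\big(R_{i,h+1}+P_{h+1}(V_{h+2}+B)\big)/(2B)$. Both operations are $1$-Lipschitz in
the supremum norm, so $\bar v$ is within $1/m$ of a test.

Now $\Delta_h=2B(P_h-P_h^*)\bar v$. The triangle inequality and \eqref{eq:close}
give $\norm{\Delta_h}\le2B(2\sqrt{\beta_P}+2/m)\le6B\sqrt{\beta_P}$. Since
$\Delta_h$ is linear, Jensen's inequality and Assumption~\ref{asm} yield
\[
|\E_{\bs\nu}\Delta_h(s_h,\bs a_h)|\le\frac{\norm{\Delta_h}}{\sqrt{C_P}}
\le6B\sqrt{\frac{\beta_P}{C_P}}.
\]
Subtracting \eqref{eq:sim} for $\bs\pi^*$ from \eqref{eq:sim} for $\bs\pi^\dagger$
cancels $c$ and leaves
\[
J_i^G(\bs\pi^\dagger)-J_i^G(\bs\pi^*)\le
J_i^{G^*}(\bs\pi^\dagger)-J_i^{G^*}(\bs\pi^*)
+4\iota\sqrt{\frac{\beta_R}{C_R}}+12HB\sqrt{\frac{\beta_P}{C_P}}.
\]
The difference on the right is at most $0$, because $\bs\pi^*$ is an NE of $G^*$.
Summing over $i$, and using $B=H\sqrt d$ and \eqref{eq:reduce}, completes the
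proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{The games.} Put $\alpha=\frac14\min\{1,\sqrt{k/m}\}$. The games are indexed
by $u\in\{\pm1\}^k$ and $z\in\{\pm1\}$. The states are $s_0$ and the pairs
$(j,b)\in\{1,\dots,k\}\times\{\pm1\}$, and each agent has two actions. At $s_0$,
agent 1 \emph{complies} or \emph{defects}, and agent 2 may \emph{inspect}. At every
other state, the action of agent 1 has no effect, and agent 2 may \emph{pay}. The
features are the standard basis vectors of $\mathbb R^5$. With
$p_\pm(j,b)=(1\pm\alpha bu_j)/(2k)$, both steps are described by the following
table.
\begin{center}
\begin{tabular}{llccc}
\toprule
state & joint action & feature & rewards of agents $1,2$ & next state\\
\midrule
$s_0$ & comply & $e_1$ & $(0,0)$ & $p_+$\\
$s_0$ & defect, no inspection & $e_2$ & $(\alpha,0)$ & $p_-$\\
$s_0$ & defect, inspection & $e_3$ & $(\alpha,z)$ & $p_-$\\
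$(j,b)$ & payment & $e_4$ & $(1,0)$ & $p_-$\\
$(j,b)$ & no payment & $e_5$ & $(0,0)$ & $p_-$\\
\bottomrule
\end{tabular}
\end{center}
Rewards and transition probabilities depend only on the feature and lie in
$[-1,1]$. So these are linear Markov games with $d=5$.

\emph{The gap.} Consider a Markov joint policy. Let $q$ be the probability of
defection, and let $q'\le q$ be the probability of defection with inspection. Let
$w_j\in[-1,1]$ be the step-1 probability of payment at $(j,1)$ minus that at
$(j,-1)$. For agent 1, the value of defecting exceeds that of complying by
\[
g=\alpha-\frac\alpha k\sum_{j=1}^ku_jw_j\in[0,2\alpha].
\]
Her best response therefore gains $(1-q)g$. Agent 2 earns $zq'$, and his best
response earns $\max\{zq,0\}$. Hence
\begin{equation}\label{eq:gap}
\Gap=(1-q)g+\begin{cases}q-q'&\text{if }z=1,\\ q'&\text{if }z=-1.\end{cases}
\end{equation}

\emph{Coverage.} Let $\bs\pi^*$ comply, never inspect, and pay exactly at the
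states $(j,u_j)$. Then $q=g=0$, so $\bs\pi^*$ is an NE, and there are $2^k$ such
policies. Let $\bs\mu=\mref$ be the product policy that never inspects and makes
all other choices by fair coins. Under $\bs\mu$, the feature sequence is uniform on
$\{e_1,e_2\}\times\{e_4,e_5\}$. Reaching $e_3$ requires both agents to deviate from
$\bs\pi^*$. So, under any unilateral deviation, each feature sequence is at most
four times as likely as under $\bs\mu$. This gives Assumption~\ref{asm} with
$C_R=C_P=1/4$.

\emph{Information.} Draw $u$ and $z$ independently and uniformly, and let
$q,q',w,g$ refer to the learner's output. The law of the data does not depend on
$z$, because $e_3$ never occurs. The vector $u$ enters only through the $2m$
transitions out of $s_0$. By the chain rule, the Kullback--Leibler divergence
between the data laws for two vectors $u$ that differ in one coordinate is
\[
2m\cdot\frac\alpha k\log\frac{1+\alpha}{1-\alpha}\le\frac{6m\alpha^2}k\le\frac38 .
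\]
By Pinsker's inequality $\textnormal{TV}\le\sqrt{\textnormal{KL}/2}$, their total
variation distance is at most $1/2$. Since $|w_j|\le1$, it follows that
\[
\E[u_jw_j]=\tfrac12\big(\E[w_j\mid u_j=1]-\E[w_j\mid u_j=-1]\big)\le\tfrac12 .
\]
Thus $\E g\ge\alpha/2$. As $g\le2\alpha$, we get $\mathbb P(g\ge\alpha/4)\ge1/8$.

Finally, $z$ is independent of $(q,q',g)$. For at least one of its two values, the
last term of \eqref{eq:gap} is at least $q/2\ge qg$, and then $\Gap\ge g$.
Therefore $\mathbb P(\Gap\ge\alpha/4)\ge1/16$ on average over $(u,z)$, and so for
some fixed $(u,z)$.
\end{proof}

\end{document}
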